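# Softmax Attention Finds the Secret Token by Accident: An Exact Waiting-Time Law and Lower Bounds on a Toy Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-location regression, one of $L$ tokens in $\mathbb R^d$ determines the label. Dohmatob (2025) studied a softmax attention head on this task through the random energy model, and analyzed gradient descent on its population risk. We ask how fast this head can be trained. We take the linear link, random initialization, and lengths $d^K\le L\le \exp(d^{o(1)})$ with $K$ a large constant.

For one-sample SGD with step size $d^{-3/2+\theta}$, $0<\theta<1/2$, the head finds the secret token in a single jump. The waiting time is asymptotically exponential, with scale $\beta L\sqrt d/(\theta\log d\,\sqrt{2\log L})$, where $\beta\sqrt d$ is the inverse temperature. This law does not depend on the token noise level $\gamma\in(0,1)$, and it persists when the labels are pure noise.

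Three lower bounds, each valid up to an arbitrarily small loss in the exponent when $K$ is large, complete the picture. SGD with a constant step polynomially smaller than $d^{-3/2}$ needs $L^{2/(2-\gamma^2)}$ samples. Population gradient descent with steps at most $1/d$ needs $L^{1/\gamma^2}$ iterations. Every one-pass first-order method whose measurements carry a tiny Gaussian noise needs $L$ samples.

## 1 Introduction

An attention layer has to learn where to look, and this becomes harder as the context grows. The *single-location regression* problem of Marion et al. [2025] isolates the difficulty. One token in a sequence of Gaussian vectors is shifted along an unknown direction $u_*$, and the label is the coordinate of that token along a second unknown direction $v_*$. Dohmatob [2025] studied the following student, with unit vectors $u,v$ as parameters:

$$\textbf{Softmax attention:}\quad f(X;u,v)=\sum_{\ell=1}^Lp_\ell\,x_\ell^\top v,\qquad p_\ell\propto e^{\lambda x_\ell^\top u},\qquad \lambda=\beta\sqrt d.\tag{1}$$

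That work allows $L$ to be much larger than $d$ and studies the convergence of projected gradient descent on the population risk. It gives no convergence time and leaves finite samples open.

One might expect SGD to be a noisy, slower copy of the population dynamics. For long contexts we show that it learns by a different mechanism and is polynomially faster. Gradient noise makes $u$ wander over the sphere. Eventually the secret token nearly ties with the best dummy token, and one update adds enough of it to $u$ to lock the attention in place.

**Main Contributions.** All results concern the linear link, random initialization, and $d^K\le L\le\exp(d^{o(1)})$. The constant $\delta>0$ below is arbitrary, provided $K$ is large enough.

- *An exact waiting-time law.* For SGD steps $d^{-3/2+\theta}$ with $0<\theta<1/2$, the time to locate the token is asymptotically exponential, with an explicit scale below $L\sqrt d$. The risk is flat until then and vanishes soon afterwards (Proposition 1).
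- *A critical step size.* For constant steps at most $d^{-3/2-\theta}$, SGD needs $L^{2/(2-\gamma^2)-\delta}$ samples (Proposition 2).
- *Infinite batches are slower.* Population gradient descent with steps at most $1/d$ needs $L^{1/\gamma^2-\delta}$ iterations (Proposition 3). The exponent is unbounded as the token becomes cleaner.
- *Exponent one is optimal.* Any one-pass method that sees losses and gradients up to a tiny Gaussian noise needs $L^{1-\delta}$ samples (Proposition 4).

## 2 Related Work

The closest work is Dohmatob [2025]. We take from it the model, the temperature scaling, the spherical updates, and the view of the dummy tokens as a random energy model (REM) [Derrida, 1981]. We do not use its mean-field formulae, because our results depend on rare events that they omit. Duranthon et al. [2025] and Sagitova et al. [2026] analyze softmax attention on single-location models of bounded length, where a few deterministic order parameters describe learning.

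Zucchet et al. [2025] derive a deterministic plateau, nearly linear in the length, for gradient flow with a fixed relevant position and directly parametrized scores. Barak et al. [2022] and Gopalani and Hu [2025] exhibit plateaus that conceal steady progress. Baherwani et al. [2026] observe that attention patterns in language models appear abruptly and at random times. Dong [2026] proposes a nucleation law for emergence, under a premise that is not proved for SGD. Proposition 1 proves a memoryless emergence law, with its constant, for an attention head. We know of no earlier result of this kind.

Ben Arous et al. [2021, 2022] developed the drift and martingale analysis of online SGD and its diffusive limits. Abbe et al. [2021] showed that small batches can be more powerful than population gradients, using networks built to simulate algorithms. Escape by one large jump is familiar for heavy-tailed noise [Imkeller and Pavlyukevich, 2006; Şimşekli et al., 2019]. Chen et al. [2023] study the attraction of SGD to regions where its noise vanishes. In our setting both the jumps and the vanishing noise are produced by the softmax.

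## 3 Preliminaries

### 3.1 Problem Setup

**Data Distribution.** Fix $\beta>0$, $\gamma\in(0,1)$ and $\epsilon\ge0$, and let $c=\sqrt{1-\gamma^2}$. Let $u_*,v_*$ be orthonormal. A sequence consists of $L-1$ dummy tokens drawn from $\mathcal N(0,I_d)$ and one secret token $x_*$ at a random position:

$$x_*=c\sqrt d\,u_*+\gamma G,\qquad y=x_*^\top v_*+\xi,\qquad G\sim\mathcal N(0,I_d),\quad\xi\sim\mathcal N(0,\epsilon^2).$$

The dummies, $G$ and $\xi$ are independent. The risk is $R(u,v)=\mathbb E(f-y)^2-\epsilon^2$. We write $p_*$ for the attention weight of $x_*$, and $P(u)=\mathbb Ep_*$.

**Projected SGD.** The initial $u_0,v_0$ are independent and uniform on the sphere. Each step draws a fresh sequence and sets, with $P_u^\perp=I-uu^\top$,

$$u'=\frac{u+U}{\|u+U\|},\quad v'=\frac{v+V}{\|v+V\|},\quad U=-sP_u^\perp\nabla_u(f-y)^2,\quad V=-sP_v^\perp\nabla_v(f-y)^2.\tag{2}$$

Replacing $(f-y)^2$ by $R$ gives the population scheme of Dohmatob [2025].

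**The Locating Time.** The largest dummy score $x_\ell^\top u$ is close to $M:=\sqrt{2\log L}$. Define

$$m_t:=\sqrt d\,u_t^\top u_*,\qquad \tau:=\min\{t:\ c\,m_t\ge M\}.$$

Thus $\tau$ is the time at which $u_t$ crosses the retrieval threshold of the frozen REM.

**Condition 1 (Long contexts).** *We have $d\to\infty$, $L\ge d^K$ for a constant $K\ge1$, and $\log L=d^{o(1)}$.*

We abbreviate "with probability tending to one" to w.h.p.

## 4 A Random-Search Description

### 4.1 Main Idea: Near-Ties in the Random Energy Model

We begin with an informal account. The softmax is frozen, so $u$ moves appreciably only when the two best scores nearly tie. Ties between dummies push $u$ in random directions. Over a long run, $m_t$ therefore samples a standard Gaussian.

The secret score is $cm_t+\gamma G^\top u_t$. Since $c^2+\gamma^2=1$, its time-averaged law is that of a dummy score. Hence the secret token is first about once in $L$ steps, and second equally often. For a fixed typical $u$, these events would have probability only $L^{-1/\gamma^2+o(1)}$.

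The secret token has a component $c\sqrt d$ along $u_*$. If its logit differs from that of the best dummy by $\Theta$, it changes $m_t$ by about $Je^{-|\Theta|}$, where

$$J:=sd^{3/2}.$$

For $J\gg1$, large jumps occur when $|\Theta|$ is below about $\log J$, which happens at rate $2M\log J/(\lambda L)$. Exactly half of them are upward, by the symmetry that exchanges the two tied tokens. A downward jump is soon forgotten. After an upward jump there are no more ties, and $u$ stops moving.

### 4.2 The Waiting-Time Law

**Proposition 1.** *There is $K=K(\gamma)$ such that the following holds under Condition 1. Fix $\theta\in(0,1/2)$, run (2) with $s=d^{-3/2+\theta}$, and set*

$$T_*:=\frac{\beta L\sqrt d}{\theta\log d\,\sqrt{2\log L}}.$$

*(A) For every $x\ge0$, $\ \mathbb P(\tau>xT_*)\to e^{-x}$.*

*(B) In probability, uniformly over the indicated times,*

- *$P(u_t)\to0$ and $R(u_t,v_t)\to1+\gamma^2$ for $t<\tau$;*
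- *$P(u_t)\to1$ for $\tau\le t\le L^2$;*
- *$R(u_t,v_t)\to0$ for $\tau+d^2\le t\le L^2$.*

*(C) Part (A) remains true if each label is replaced by an independent $\mathcal N(0,\gamma^2+\epsilon^2)$ variable.*

The proof is in Appendix C. It rests on a coupling, built in Appendix B, between the overlaps and an explicit Gaussian Markov chain.

**Remark 1.** The limit law is memoryless, so time already spent on the plateau does not shorten the remaining wait. By (C), the search does not need informative labels. Their role is to determine $v$ afterwards.

**Remark 2.** The mean-field formula of Dohmatob [2025] gives risk $\gamma^2$ on the plateau. The additional $1$ in (B) is the variance of the value carried by the winning dummy.

## 5 Lower Bounds for Learning and Optimization

The three results below are proved in Appendix D.

### 5.1 Small Steps: A Phase Transition at $s=d^{-3/2}$

When $J\ll1$, no single sequence can complete the search, and the dependence on $L$ changes.

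**Proposition 2.** *Fix $\theta>0$ and $\delta\in(0,1)$, and assume Condition 1 with $K\ge8/\delta$. If (2) is run with a constant step $s\le d^{-3/2-\theta}$, then w.h.p.*

$$\tau>L^{2/(2-\gamma^2)-\delta}.$$

The step $s$ may depend on $L$ in any way. The exponent comes from balancing the cost of diffusing to a given overlap against the strength of the signal there.

### 5.2 Population Gradient Descent

**Proposition 3.** *Fix $\delta\in(0,1)$ and assume Condition 1 with $K\ge8/\delta$. For projected gradient descent on $R$ from random initialization, with any steps $0\le s_t\le1/d$, w.h.p. $\tau>L^{1/\gamma^2-\delta}$.*

The scale $1/d$ is natural, since $R$ has curvature of order $d$ at the oracle. For $\gamma^2=1/2$, the value used in the experiments of Dohmatob [2025], the exponents of $L$ in Propositions 1, 2 and 3 are $1$, $4/3$ and $2$.

### 5.3 Arbitrary One-Pass Methods

Let $(u_*,v_*)$ be a uniformly random orthonormal pair. In each round a learner chooses unit vectors $(u_t,v_t)$ as any randomized function of its past observations. It then observes $(f-y)^2$ and its two gradients on a fresh sequence. Each observed coordinate carries independent Gaussian noise of standard deviation $e^{-\lambda/2}$. This model includes mini-batches, momentum, Adam and all step-size schedules.

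**Proposition 4.** *Under Condition 1, for every fixed $\delta>0$, every such learner has $\tau>L^{1-\delta}$ w.h.p.*

This noise changes an SGD step by less than $e^{-\lambda/4}$, an error which the proof of Proposition 1 already allows. Since $T_*\le L^{1+1/(2K)}$, plain SGD attains the optimal exponent as $K\to\infty$.

## 6 Concluding Remarks

In the regime of Condition 1, the head (1) can be trained with a number of sequences nearly linear in $L$, and no one-pass method with slightly noisy measurements has a smaller exponent. Small-step SGD and population descent both miss this rate by a power of $L$. The population landscape therefore does not determine how quickly this model learns.

**Limitations and Future Directions.** We do not treat nonlinear links, exponential lengths, or the critical window $s=d^{-3/2+o(1)}$. We prove no upper bounds matching Propositions 2 and 3. The results are asymptotic, and we have not optimized $K$.

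# Appendix

## A The Edge of the Random Energy Model

**Conventions.** Let $\Lambda=\exp\sqrt{\log M\log d}$. We write $X\lesssim Y$ for $|X|\le CM^CY$, and $X\prec Y$ for $|X|\le\Lambda^CY$. Constants depend only on fixed parameters, and $d$ is large. Under Condition 1 we have $\log d\lesssim1$, $M^C=o(\Lambda)$ and $\Lambda=d^{o(1)}$. Also, $e^{-\lambda}$ is smaller than every power of $1/L$.

Write $a_\ell=x_\ell^\top u$ and $b_\ell=x_\ell^\top v$, and $a_*,b_*$ for the secret token. Let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the ordered dummy scores. Let $q$ be the softmax over the dummies alone, and $\langle\cdot\rangle$ the average under $q$. Define

$$S=\frac1\lambda\log\sum_{\text{dummies}}e^{\lambda a_\ell},\qquad\mathcal S=\{M-1\le a_{(1)}\le20M\},\qquad\mathcal T=\Big\{a_{(1)}-a_{(2)}\le\frac{20\log L}\lambda\Big\}.$$

Both $S$ and $\langle a\rangle$ are within $\log L/\lambda$ of $a_{(1)}$. Outside $\mathcal T$ we have $1-q_{(1)}\le L^{-19}$. Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and tail.

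**Lemma 1.** *(A) $\mathbb P(a_{(1)}<M-1)$ is smaller than every power of $1/L$, and $\mathbb P(\mathcal S^c)\le L^{-200}$.*

*(B) $\mathbb P(\mathcal T)\lesssim d^{-1/2}\lesssim\mathbb P(q_{(2)}\ge1/5)$.*

*(C) Both $\mathbb E[\varphi(S)1_{\mathcal S}]$ and $\mathbb E[\varphi(S)1_{\mathcal S\setminus\mathcal T}]$ equal $(1+o(1))M/L$.*

*Proof.* (A) The first probability is at most $\exp(-(L-1)\bar\Phi(M-1))\le\exp(-e^{M/2})$. A union bound handles the upper tail.

(B) Given $a_{(k+1)}$ and the lower scores, the top $k$ scores are independent Gaussians conditioned to exceed $a_{(k+1)}$. The hazard rate $\varphi(x)/\bar\Phi(x)$ lies between $x$ and $|x|+1$. This gives the first bound. It also shows that w.h.p. $a_{(2)}\ge1$ and $a_{(2)}-a_{(3)}\ge\log L/\lambda$. Given these events, $a_{(1)}-a_{(2)}\le1/\lambda$ with probability at least $1-e^{-1/\lambda}$, and then $q_{(2)}\ge1/(e+2)>1/5$.

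(C) On $\mathcal S$ we have $\varphi(S)=(1+o(1))\varphi(a_{(1)})$. Now $L\varphi(a_{(1)})/M$ is a product of two factors. The first is $L\bar\Phi(a_{(1)})$, which has mean $1$ and second moment at most $2$. The second is the hazard rate at $a_{(1)}$ divided by $M$, which is bounded on $\mathcal S$ and tends to $1$ in probability. Since $\mathbb P(\mathcal S\setminus\mathcal T)\to1$, Cauchy–Schwarz concludes. ∎

At overlap $m=\sqrt d\,u^\top u_*$, the secret score has law $\mathcal N(cm,\gamma^2)$, whose density we call $\varphi_m$. Put $I=1\{a_*\ge M-2\}$ and $\pi(m)=\exp(-(M-2-cm)_+^2/2\gamma^2)$. Then

$$\mathbb EI\le\pi(m),\qquad\text{and on }\mathcal S:\quad p_*\le I+e^{-\lambda},\quad\varphi_m(S)\le C\pi(m).\tag{3}$$

For $B>0$, the minimum over $m$ of $(B-cm)_+^2/\gamma^2+m^2/2$ is $B^2/(2-\gamma^2)$. Therefore

$$\sup_m\ \pi(m+4\sqrt M)^2\,e^{-m^2/2}\le L^{-2/(2-\gamma^2)+o(1)}.\tag{4}$$

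## B Equations of Motion

Fix $\theta\in(0,1/2)$. We consider *large steps*, where $J=d^\theta$, and *small steps*, where $J\le d^{-\theta}$ and $s\ge L^{-3}$. Let $\omega=sd$. Fix $0<\eta<\frac14\min(\theta,\frac12-\theta)$ and set $w=d^{-\eta}$. Then

$$\omega\le w^4,\qquad d^{-1/4}\le w^4,\qquad\min(J,1/J)\le w^4.$$

There are five scaled overlaps. With $\rho=u^\top v$, they are

$$r=\sqrt d\,\rho,\qquad m^e=\sqrt d\,e^\top u,\qquad z^e=\sqrt d\,e^\top v\qquad(e\in\{u_*,v_*\}).$$

We drop the superscript when $e=u_*$ or when a computation applies to both choices. Expectations over a single step are conditional on the past.

### B.1 A Gaussian Reference Chain

Differentiating (1) gives $U=d^{-1/2}\sum_\ell A_\ell P_u^\perp x_\ell$ and $V=d^{-1/2}\sum_\ell B_\ell P_v^\perp x_\ell$, where

$$A_\ell=-2\beta\omega(f-y)\,p_\ell\,(b_\ell-f),\qquad B_\ell=-2\omega d^{-1/2}(f-y)\,p_\ell.\tag{5}$$

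A superscript $0$ denotes the *dummy step*, in which the secret token is deleted and the label is kept. Write $v=\rho u+\sqrt{1-\rho^2}\,u^\perp$ and $\tilde b_\ell=x_\ell^\top u^\perp$. The label is independent of the dummies, so the dummy risk is

$$R^0=\gamma^2+\mathbb E\|q\|^2+H\rho^2,\qquad H=\mathbb E\langle a\rangle^2-\mathbb E\|q\|^2,\qquad1\le H\lesssim1.$$

Consequently,

$$\mathbb EU^0=-2sH\rho\,(v-\rho u),\qquad\mathbb EV^0=-2sH\rho\,(u-\rho v).\tag{6}$$

Let $n$ be a unit vector orthogonal to $u$ and $v$, along the projection of $e$ on their orthogonal complement. Put $g_\ell=x_\ell^\top n$ for each dummy. Define $\bar A$ and $\bar B$ from $A^0$ and $B^0$ by replacing every $b_\ell$ by $\tilde b_\ell$, and then multiplying by $1_{\mathcal T}$ and $1_{\mathcal T^c}$ respectively.

The variables $a_\ell,\tilde b_\ell,g_\ell,y$ are independent Gaussians whose law does not depend on the past. Hence the triples $(\bar A,\bar B,g)$ are i.i.d. over time. For each $e$, the *reference chain* starts from an independent $\mathcal N(0,I_2)$ vector and evolves by

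$$\bar m'=(1-\chi_u)(\bar m+\bar A^\top g),\qquad\bar z'=(1-\chi_v)(\bar z+\bar B^\top g),$$

where $\chi_u=1-(1+\|\bar A\|^2)^{-1/2}$ and $\chi_v=1-(1+\|\bar B\|^2)^{-1/2}$. Let $\kappa_u=\mathbb E\chi_u$ and $\kappa_v=\mathbb E\chi_v$.

**Lemma 2.** *Up to powers of $M$, $\kappa_u$ equals $\omega^2/\sqrt d$ and $\kappa_v$ equals $\omega^2/d$. The reference chain is stationary, and for every square-integrable $F$,*

$$\operatorname{Var}\Big(\frac1T\sum_{t<T}F(\bar m_t,\bar z_t)\Big)\le\frac{2\,\mathbb EF^2}{T\kappa_v}.$$

*Proof.* We use $\min(x,1)/4\le1-(1+x)^{-1/2}\le x/2$. The upper bounds follow from Lemma 1(B). If $q_{(2)}\ge1/5$, then $\|\bar A\|$ is at least a constant times $\omega|\langle\tilde b\rangle-y|\,|\tilde b_{(1)}-\tilde b_{(2)}|$. Outside $\mathcal T$, we have $\|\bar B\|\ge\omega d^{-1/2}|\langle\tilde b\rangle-y|$. Given the scores, these Gaussian factors have variances bounded below. This gives the lower bounds, and in particular $\kappa_v\le\kappa_u$.

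Given $(\bar A,\bar B)$, a step applies an Ornstein–Uhlenbeck kernel to one coordinate and fixes the other. So $\mathcal N(0,I_2)$ is invariant, and products of Hermite polynomials form an eigenbasis. The eigenvalues are $\mathbb E[(1-\chi_u)^i(1-\chi_v)^j]$, which lie in $[0,1-\kappa_v]$ unless $i=j=0$. The variance bound follows. ∎

By stationarity, w.h.p. $|\bar m_t|,|\bar z_t|\le2M$ for all $t\le L^2$.

### B.2 Summing the Errors

At each step there is an event $\mathcal G\subset\mathcal S$, of conditional probability at least $1-L^{-100}$, on which:

- the label, and the coordinates of $G$ and of every dummy along $u,u^\perp,u_*,v_*$ and both vectors $n$, are $\lesssim1$;
- $\|G\|\le2\sqrt d$, and $x_\ell^\top x_k-d\,1_{\ell=k}\lesssim\sqrt d$ for all dummies.

W.h.p. $\mathcal G$ holds at every step up to $L^2$. All pathwise bounds below are on $\mathcal G$. Call a one-step error $\mathcal E$ *$(\kappa,\varsigma)$-small* if

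$$\mathcal E1_{\mathcal G}\lesssim\varsigma,\qquad\mathbb E[\mathcal E1_{\mathcal G}]\lesssim\kappa\varsigma,\qquad\mathbb E[\mathcal E^21_{\mathcal G}]\lesssim\kappa\varsigma^2.$$

The centered variables used below have $L^2$ norm at most $d^2$. Restricting them to $\mathcal G$ changes their means by at most $L^{-40}$, which is negligible because $s\ge L^{-3}$.

**Lemma 3.** *Let $0<\kappa\le1/2$, $0\le W\le d$ and $W_t=W(1-\kappa)^t$. Each of the following holds w.h.p., simultaneously for all $t\le L^2$.*

*(A) If each $\mathcal E_j$ is $(\kappa,\varsigma(1+W_j))$-small, then $\sum_{j<t}(1-\kappa)^{t-1-j}\mathcal E_j\lesssim\varsigma(1+W_t)$.*

*(B) If the $I_j$ are indicators with conditional means at most $\pi$, then $\sum_{j<t}(1-\kappa)^{t-1-j}I_j\lesssim1+\pi\min(t,1/\kappa)$.*

*Proof.* We use Freedman's inequality [1975]: a martingale started at zero, with increments at most $b$ in absolute value and total conditional variance at most $\Sigma$, exceeds $x$ with probability at most $\exp(-x^2/2(\Sigma+bx))$.

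In (A), each term is $\lesssim\varsigma(1+W_t)$. The conditional means sum to $\lesssim\varsigma(1+\kappa tW_t)$, and the conditional variances to $\lesssim\varsigma^2(1+\kappa tW_t^2)$. Either $\kappa t\le2\log d\lesssim1$, or $W_t\le\kappa tW_t\le1$. Apply the inequality and a union bound over $t$. In (B), the terms are at most $1$, and the means and variances each sum to at most $\pi\min(t,1/\kappa)$. ∎

When a hypothesis holds only before a stopping time, we set the later terms to zero.

### B.3 One Step of SGD

Call a state *admissible* if $-\Lambda(1+J)\le m^{u_*}\le\Lambda$ and the other four overlaps are at most $\Lambda$ in absolute value. Put $\iota=1_{\mathcal T}+1/d$, so that $\mathbb E\iota\lesssim d^{-1/2}$.

**Lemma 4.** *(A) From an admissible state, for both choices of $e$, the dummy step gives*

$$\begin{aligned}m^0&=(1-\kappa_u)m+\bar A^\top g-2sH\rho(z-\rho m)+\mathcal E^m,\\z^0&=(1-\kappa_v)z+\bar B^\top g-2sH\rho(m-\rho z)+\mathcal E^z,\\r^0&=(1-\kappa_u)r-4sH(1-\rho^2)r+\mathcal E^r.\end{aligned}$$

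*The errors are respectively $(\kappa_u,w^3(1+|m|))$-, $(\kappa_v,w^3)$- and $(\kappa_u,1)$-small. While $|\bar m|,|\bar z|\le2M$, the reference chain obeys the first two equations without the terms containing $H$.*

*(B) After the true step, each overlap differs from its dummy-step value by $\prec\mathcal K$, where*

$$\mathcal K:=\omega p_*+Jp_*(1-p_*)+e^{-\lambda/4}.$$

*If $|m^{u_*}|\le\Lambda$, the other four differences are $\prec\omega$. In this case, with $Q=(f-y)(b_*-\langle b\rangle)$,*

$$m'=m-(2\beta c+o(1))\,Jp_*(1-p_*)\,Q+o(1).\tag{7}$$

*Proof.* (A) By (5), $\|A^0\|_1\lesssim\omega\iota$ and $\|B^0\|_1\lesssim\omega/\sqrt d$ at every state. At an admissible state $b_\ell-\tilde b_\ell\prec w^4$, so

$$\|A^0-\bar A\|_1\prec\omega w^4\iota,\qquad\|B^0-\bar B\|_1\prec\omega(w^4+1_{\mathcal T})/\sqrt d.$$

The projection of $e$ on the span of $u,v$ has norm $\prec w^4$. Hence $e^\top P_u^\perp x_\ell$ and $e^\top P_v^\perp x_\ell$ differ from $g_\ell$ by $\prec w^4$. Using also the near-orthogonality of the dummies, we get

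$$\begin{aligned}X_u&:=\sqrt d\,e^\top U^0-\bar A^\top g\prec\omega w^4\iota,&\|U^0\|^2-\|\bar A\|^2&\prec\omega^2w^4\iota,\\X_v&:=\sqrt d\,e^\top V^0-\bar B^\top g\prec\frac{\omega(w^4+1_{\mathcal T})}{\sqrt d},&\|V^0\|^2-\|\bar B\|^2&\prec\frac{\omega^2(w^4+1_{\mathcal T})}d.\end{aligned}$$

By (6), $\mathbb EX_u$ and $\mathbb EX_v$ are exactly the terms containing $H$ in the first two equations.

We have $m^0=(m+\bar A^\top g+X_u)/\sqrt{1+\|U^0\|^2}$. So $\mathcal E^m$ is the centered variable $X_u-\mathbb EX_u-(\chi_u-\kappa_u)m$, plus a remainder $\prec\omega^2w^4\iota(1+|m|)$. The centered part is $\prec\omega w^4(1+|m|)$ and has second moment $\prec\omega^2w^8(1+m^2)/\sqrt d$. Lemma 2 gives the claim for $\mathcal E^m$.

Likewise, $\mathcal E^z$ has a centered part that is $\prec\omega/\sqrt d$ with second moment $\prec\omega^2w^8/d$, and a remainder $\prec\omega^2(w^4+1_{\mathcal T})/d$. Setting $X_u=X_v=0$ treats the reference chain.

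Finally,

$$r^0=\frac{r+\sqrt d\,(v^\top U^0+u^\top V^0)+\sqrt d\,U^{0\top}V^0}{\sqrt{(1+\|U^0\|^2)(1+\|V^0\|^2)}}.$$

The middle term of the numerator is $\lesssim\omega\sqrt\iota$, and by (6) its mean is $-4sH(1-\rho^2)r$. The last term is $\lesssim\omega^2\iota$. The reciprocal of the denominator differs from $1-\chi_u$ by $\prec\omega^2(w^4\iota+1/d)$. These bounds make $\mathcal E^r$ $(\kappa_u,1)$-small.

(B) If $m^{u_*}<-\Lambda$, then $a_*<0$ and $p_*\le e^{-\lambda}$. All differences are then at most $d^Ce^{-\lambda}$.

Otherwise $a_*,b_*\prec1$. For dummies $p_\ell=(1-p_*)q_\ell$, and $f-\langle b\rangle=p_*(b_*-\langle b\rangle)$. So (5) gives

$$\sum_{\text{dummies}}|A_\ell-A^0_\ell|\prec\omega p_*,\qquad A_*=-2\beta\omega p_*(1-p_*)Q,\qquad\|B-B^0\|_1\prec\frac{\omega p_*}{\sqrt d}.$$

Thus $\|U-U^0\|\prec\omega p_*$ and $\|V-V^0\|\prec\omega p_*/\sqrt d$. The coordinates of each $P_u^\perp x_\ell$ along $v,u_*,v_*$ are $\prec1$, with one exception: $u_*^\top P_u^\perp x_*=(1+o(1))c\sqrt d$. This exception contributes $(1+o(1))c\sqrt d\,A_*$ to $m^{u_*}$. Every other difference, including those from normalization, is $\prec\omega p_*$. Since $m^0-m=o(1)$, we obtain (7). ∎

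### B.4 Coupling with the Reference Chain

Call a state *proper* if $-M^C(1+J)\le m^{u_*}\le\sqrt M$ for a fixed $C$, and the other four overlaps are $\lesssim1$. A random initialization is proper w.h.p. Let $\sigma$ be the first $t$ at which

$$D_t:=\sum_{j<t}(1-\kappa_v)^{t-1-j}\mathcal K_j>w^2.$$

**Lemma 5.** *Uniformly over proper initial states, w.h.p. the following hold for all $t<\sigma$ with $t\le L^2$. The state is admissible, the four overlaps other than $m^{u_*}$ are $\lesssim1$, and*

$$m_t\le\bar m_t+3\sqrt M.$$

*For large steps and $t\ge d^3$, we also have $|m_t-\bar m_t|+|z_t-\bar z_t|\lesssim w$.*

*Proof.* Condition on the initial reference values, which are w.h.p. at most $\sqrt M$ in absolute value. For each $e$ put $W_t=(1-\kappa_u)^t|m_0-\bar m_0|$. Stop at the first time that the state is not admissible or $|m_t|>\Lambda+2W_t$. We prove stronger bounds at all $t<\sigma$ up to and including that time, which shows that it cannot precede $\sigma$.

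By Lemma 4(B), the secret token contributes $\prec w^2$ to any recursion damped at rate at least $\kappa_v$. It remains to sum the errors of the dummy steps.

*The overlap $r$.* Use the damping rate $\kappa_u+4sH$, and absorb $4sH\rho^2r$ into the error. Lemma 3(A) gives $r_t\lesssim1$.

*Large steps.* The term containing $H$ in the equation for $m$ is $\prec s/\sqrt d=\omega^2/(dJ)$, so it is at most $\kappa_vw$. Subtracting the reference equation and applying Lemma 3(A) gives

$$m_t-\bar m_t-(1-\kappa_u)^t(m_0-\bar m_0)\lesssim w(1+W_t).\tag{8}$$

The corresponding term for $z$ has an additional part $\prec sW_t/\sqrt d$. Its sum over all times is $\prec sJ/(\sqrt d\,\kappa_u)\prec d^{-1/2}$. Hence

$$z_t-\bar z_t-(1-\kappa_v)^t(z_0-\bar z_0)\lesssim w.$$

Since $1/\kappa_v\le d^2$, the initial values are forgotten by time $d^3$.

*Small steps.* All overlaps are now at most $2\Lambda$, but the terms containing $H$ are no longer negligible. We remove them by symmetric (Löwdin) orthogonalization of $(u,v)$. Let $\phi_\pm(\rho)=\frac12[(1+\rho)^{-1/2}\pm(1-\rho)^{-1/2}]$, and set

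$$\hat m=\phi_+m+\phi_-z,\qquad\hat z=\phi_+z+\phi_-m.$$

These differ from $m$ and $z$ by $\prec d^{-1/2}$, and they are Lipschitz in $(m,z,r)$ with constant $\prec1$.

In the variables $(m,z,\rho)$, the terms containing $H$ are proportional to the vector field $(z-\rho m,\ m-\rho z,\ 2(1-\rho^2))$. Differentiation shows that this field conserves $(m\pm z)/\sqrt{1\pm\rho}$, and hence $\hat m$ and $\hat z$.

Let $N_m,N_z,N_r$ be the dummy-step increments without those terms. The full increments of $m,z,r$ are $\lesssim\omega\sqrt\iota$. By Taylor's formula, up to remainders $\lesssim\omega^2\iota/\sqrt d$,

$$\begin{aligned}\hat m^0-\hat m&=N_m+(\phi_+-1)N_m+\phi_-N_z+d^{-1/2}(\phi_+'m+\phi_-'z)N_r,\\\hat z^0-\hat z&=N_z+(\phi_+-1)N_z+\phi_-N_m+d^{-1/2}(\phi_+'z+\phi_-'m)N_r.\end{aligned}$$

Here $\phi_+-1=O(\rho^2)$, both $\phi_-$ and $\phi_+'$ are $O(|\rho|)$, and $\phi_-'=O(1)$.

In the first line, each of the last three terms is a $(\kappa_u,\Lambda)$-small variable times a coefficient $\prec d^{-1/2}$. These terms and the remainder are $(\kappa_u,w)$-small. So (8) follows as before, and in particular $m_t\lesssim1$.

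Now stop also when the bounds $m_t,r_t\lesssim1$ fail. Then $N_m$ and $N_r$ are $(\kappa_u,1)$-small, and their coefficients in the second line are $\lesssim d^{-1/2}$. Since $\kappa_u/\sqrt d\lesssim\kappa_v$, the variable $\hat z^0-(1-\kappa_v)\hat z$ is $(\kappa_v,1)$-small. Lemma 3(A) gives $z_t\lesssim1$.

In both cases the stopping conditions are strictly improved. Finally, (8) and $m_0-\bar m_0\le2\sqrt M$ give $m_t\le\bar m_t+3\sqrt M$. ∎

## C Proof of Proposition 1 (The Waiting-Time Law)

Choose $K>4/\gamma^2$ so large that $\pi(M\sqrt{1+1/K}+3\sqrt M)\le d^{-4}$ for large $d$. This is possible because $c<1$, and $K$ depends only on $\gamma$.

Let $\Theta=\lambda(a_*-S)=\log\frac{p_*}{1-p_*}$. Call a step a *collision* if $\mathcal S$ holds and $|\Theta|\le\log(J/w^4)$. Call a collision *clean, of sign $\pm$*, if in addition

$$\mathcal T\text{ fails},\qquad\log(1/w)\le|\Theta|\le\log(Jw^2),\qquad\mp Q\ge w.$$

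Start from a proper state, and let $\tau_1$ be the index of the first collision. Fix $x>0$ and put $T=\lfloor xT_*\rfloor$, so that $L\le T\le L\sqrt d$.

### C.1 Step 1: The Coupling Lasts Until the First Collision

By a union bound, w.h.p. $\bar m_t\le\sqrt{2\log(dL)}\le M\sqrt{1+1/K}$ for all $t\le T$. Lemma 5 then gives $\pi(m_t)\le d^{-4}$ at those times that precede $\sigma$.

At a step that is not a collision, $Jp_*(1-p_*)\le Je^{-|\Theta|}\le w^4$. By (3), such a step has $\mathcal K\le2w^4I+2e^{-\lambda/4}$. Since $1/\kappa_v\le d^2$, Lemma 3(B) gives $D_t\lesssim w^4$ for $t\le\min(\sigma,\tau_1,T)$. Hence w.h.p. $\sigma>\min(\tau_1,T)$.

A collision forces $I=1$. Its conditional probability is therefore at most $d^{-4}$ at each of these steps, and w.h.p. $\tau_1\ge d^3$.

### C.2 Step 2: The Collision Rates

Let $d^3\le t\le\min(\tau_1,T)$, and define

$$h(m)=\mathbb E[\varphi_m(S)1_{\mathcal S}],\qquad h_0(m)=\mathbb E[\varphi_m(S)1_{\mathcal S\setminus\mathcal T}].$$

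Given the dummies, $\Theta$ has density $\lambda^{-1}\varphi_{m_t}(S+\Theta/\lambda)$. On the relevant range, $\log\varphi_m(a)$ has gradient $\lesssim1$ in $(m,a)$. Since $m_t-\bar m_t\lesssim w$, the conditional probability of a collision is

$$\varrho_t=(1+o(1))\,\frac{2\log(J/w^4)}\lambda\,h(\bar m_t).$$

Next, condition on all the scores, at values compatible with a clean collision. These scores are $\lesssim1$, and $\|q\|^2=1-o(1)$. The inner products $\rho$, $u^\top v_*$ and $v^\top v_*$ are $\lesssim d^{-1/2}$. So the Gaussian vector $(\langle b\rangle,b_*,y)$ is within $o(1)$ in total variation of an independent triple

$$b\sim\mathcal N(0,1),\qquad b'\sim\mathcal N(c\bar z_t,\gamma^2),\qquad y\sim\mathcal N(0,\gamma^2+\epsilon^2).$$

If $\Theta\ge\log(1/w)$, then $f$ is within $w|b_*-\langle b\rangle|$ of $b_*$. If $\Theta\le-\log(1/w)$, it is equally close to $\langle b\rangle$. The differences $b'-y$, $b-y$ and $b'-b$ have bounded densities, so this error and the threshold $w$ on $Q$ affect probabilities by $o(1)$. A clean collision of sign $\pm$ therefore has conditional probability

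$$\varrho_t^\pm=\frac{\log(Jw^3)}\lambda\,h_0(\bar m_t)\,\big(\psi_\pm(\bar z_t)+o(1)\big),$$

where

$$\psi_\pm(\bar z_t)=\mathbb P\big(\mp(b'-y)(b'-b)>0\big)+\mathbb P\big(\mp(b-y)(b'-b)>0\big).$$

Now average over $(\bar m,\bar z)\sim\mathcal N(0,I_2)$. Since $c^2+\gamma^2=1$, the average of $\varphi_{\bar m}$ is $\varphi$. By Lemma 1(C), both $h$ and $h_0$ have mean $(1+o(1))M/L$.

For the same reason, $b'$ becomes a standard Gaussian, exchangeable with $b$. Exchanging them turns the second event in $\psi_\pm$ into the complement of the first. Thus $\mathbb E\psi_\pm(\bar z)=1$.

The functions $h$, $h_0$ and $h_0\psi_\pm$ are at most $C\pi(m)$. By (4), their second moments are at most $L^{-2/(2-\gamma^2)+o(1)}$. By Lemma 2, their time averages have variance at most

$$d^2L^{-1-2/(2-\gamma^2)+o(1)}=o(L^{-2}),$$

where we used $K>4/\gamma^2$. Apply this at a finite grid of multiples of $T_*$, and use the monotonicity of partial sums. The first $d^3$ steps contribute $o(1)$. In probability, uniformly over $k\le\min(\tau_1,T)$, we obtain

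$$\sum_{t\le k}\varrho_t=\frac{\Gamma k}{T_*}+o(1),\qquad\sum_{t\le k}\varrho^\pm_t=\frac{\Gamma_0k}{T_*}+o(1),\qquad\Gamma=2+\frac{8\eta}\theta,\quad\Gamma_0=1-\frac{3\eta}\theta.\tag{9}$$

### C.3 Step 3: The Exponential Limit

We use the standard compensator argument for rare dependent events (compare Freedman [1974]). The process $1\{\tau_1\ge k\}\prod_{t<k}(1-\varrho_t)^{-1}$ is a martingale of mean one. Stop it before the product exceeds $e^{2\Gamma x}$. Then (9) and bounded convergence give $\mathbb P(\tau_1\ge xT_*)\to e^{-\Gamma x}$.

For a bounded interval $O\subset(0,\infty)$, the probability that the first collision is clean of sign $\pm$ with $\tau_1/T_*\in O$ equals

$$\mathbb E\sum_{t:\ t/T_*\in O}1\{\tau_1\ge t\}\,\varrho_t^\pm.$$

By (9) and Fatou's lemma, its lower limit is at least $\int_O\Gamma_0e^{-\Gamma x}dx$. This holds uniformly over proper initial states.

By (7), a clean collision moves $m$ in the direction of its sign, by at least a constant times $1/w$ and by $\lesssim J$. Just before it, all five overlaps are $\lesssim1$. After a negative collision the state is therefore proper again. After a positive one, $m\ge d^{\eta/2}$. Until the first positive one we have $\pi(m_t)\le d^{-4}$ and hence $cm_t<M$, so that collision is the step which ends at time $\tau$.

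Apply the Markov property after each of a fixed number $k$ of negative collisions, and then sum over $k$. This gives

$$\liminf\ \mathbb P\big(\tau/T_*\in O,\text{ and all collisions before }\tau\text{ are clean}\big)\ \ge\int_O\sum_{k\ge0}\frac{\Gamma_0^{k+1}x^k}{k!}e^{-\Gamma x}dx=\int_O\Gamma_0e^{-(\Gamma-\Gamma_0)x}dx.$$

As $\eta\to0$, the last density tends to $e^{-x}$. The portmanteau theorem proves (A).

We used only three properties of the label: its marginal law, its independence from the dummies, and the total variation approximation in Step 2. All three hold for independent noise labels. This proves (C).

### C.4 Step 4: Before and After the Jump

The scenario of Step 3 has probability $1-O(\eta)-o(1)$, so it suffices to prove (B) within it.

For $t<\tau$, (3) gives $P(u_t)\le2d^{-4}$. Since $z_t,r_t\lesssim1$, we get $R=R^0+o(1)=1+\gamma^2+o(1)$.

After time $\tau$, as long as $m\ge d^{\eta/2}/2$, we have $1-p_*\le e^{-\lambda}$ on $\mathcal G$. By (5), $u$ then moves by at most $e^{-\lambda/4}$ per step. So the bound on $m$ persists until time $L^2$, and $1-P(u_t)\le2L^{-100}$.

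Up to an error $e^{-\lambda/4}$, the update of $v$ is now $V=-2s(x_*^\top v-y)P_v^\perp x_*$. Put $\nu=v^\top v_*$. Gaussian integration gives

$$\mathbb E[\sqrt d\,u_*^\top V]=-2s\,[c^2(d-z^2)+\gamma^2\nu]\,z,\qquad\mathbb E[v_*^\top V]=2s\,[c^2\nu z^2+\gamma^2(1-\nu^2)].$$

While $|z|\le\Lambda$, we have $\sqrt d\,u_*^\top V\prec\omega$, $v_*^\top V\prec s$ and $\|V\|^2\prec s\omega$. Hence $z'-(1-2c^2\omega)z$ is $(\omega,w)$-small. By Lemma 3(A), $z_t\lesssim1$ throughout, and $z_t\lesssim w$ for $t\ge\tau+\sqrt d$.

While $\nu\ge-1/2$, we also have

$$1-\nu'\le(1-\gamma^2s)(1-\nu)+2sz^2+\mathcal E,$$

with $\mathcal E$ being $(s,w)$-small. Lemma 3(A) gives $1-\nu_t\le(1-\gamma^2s)^{t-\tau}(1-\nu_\tau)+o(1)$. Since $\nu_\tau=o(1)$, the condition $\nu\ge-1/2$ persists, and $\nu_t=1-o(1)$ for $t\ge\tau+d^2$. At those times $R=c^2z^2+2\gamma^2(1-\nu)+o(1)=o(1)$. ∎

## D Proofs of the Lower Bounds

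Let $N=1+|y|+\max_\ell\|x_\ell\|$. At any state, the gradients of $(f-y)^2$ have norm at most $C\lambda N^3$. The identities in the proof of Lemma 4(B) also show that

$$\text{deleting the secret token changes the loss and its gradients by at most }C\lambda N^3p_*.\tag{10}$$

### D.1 Proof of Proposition 2

We may assume $\theta<1/2$. Let $T=L^{2/(2-\gamma^2)-\delta}\le L^2$. If $s<L^{-3}$, then w.h.p. $m$ moves by at most $Cd^{5/2}/L=o(1)$ in $T$ steps, and we are done. Otherwise we are in the small-step case of Appendix B.

Define $m_+>0$ by $e^{m_+^2/2}=d^2(1+Ts^2)$. Place checkpoints every $\lceil1/(\Lambda\kappa_u)\rceil$ steps. Up to time $T$ their number is $\prec d^{3/2}(1+Ts^2)$, so w.h.p. $\bar m\le m_+$ at all of them.

The increments of $\bar m$ are $\lesssim\omega$, with conditional means and variances $\lesssim\kappa_u$. By Freedman's inequality, w.h.p. $\bar m$ moves by $\lesssim\Lambda^{-1/2}+\omega$ between any two consecutive checkpoints. Lemma 5 then gives $m_t\le m_++4\sqrt M$ for all $t\le T$ that precede $\sigma$.

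Put $\pi_+=\pi(m_++4\sqrt M)$. We have $\mathcal K\le2JI+2e^{-\lambda/4}$ and $1/\kappa_v\lesssim s^{-2}$. For $t\le\min(\sigma,T)$, Lemma 3(B) gives

$$D_t\lesssim w^4+J\pi_+\min(T,s^{-2}).$$

Now use $s\min(T,s^{-2})\le\sqrt{2T/(1+Ts^2)}$ together with (4):

$$J\pi_+\min(T,s^{-2})\le d^{5/2}\sqrt{2T\,\pi_+^2\,e^{-m_+^2/2}}\le d^{5/2}L^{-\delta/2+o(1)}\le1/d.$$

Thus $D_t\lesssim w^4$, and w.h.p. $\sigma>T$.

Finally, $e^{m_+^2/2}\le2d^2T\le L^{2/(1+c^2)}$. So $cm_+\le M\sqrt{2c^2/(1+c^2)}$, and the square root is a constant below $1$. Hence $cm_t<M$ for all $t\le T$. ∎

### D.2 Proof of Proposition 3

Suppose $|m|\le2\sqrt M$. Then $\mathbb Ep_*\le\pi(m)+\mathbb P(a_{(1)}<M-1)+e^{-\lambda}\le L^{-1/\gamma^2+o(1)}$. Also $\mathbb EN^k\le C_kd^{k/2}$ for every fixed $k$. By (10) and Hölder's inequality,

$$\|\nabla R-\nabla R^0\|\le\Delta:=d^2L^{-1/\gamma^2+\delta/2}.$$

Over $L^{1/\gamma^2-\delta}$ iterations, $\sqrt d\,\Delta\sum_ts_t\le d^{3/2}L^{-\delta/2}=o(1)$.

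Put $\alpha=2sH\rho$. By (6), up to an error $O(s\Delta)$, one iteration gives

$$u'=\frac{u-\alpha(v-\rho u)}{\sqrt{1+\alpha^2(1-\rho^2)}},$$

and symmetrically for $v'$. Up to the same error,

$$\rho'=\rho\,\frac{1-(4sH+\alpha^2)(1-\rho^2)}{1+\alpha^2(1-\rho^2)}.$$

For $|\rho|\le1/2$ it follows that

$$|\rho'|\le|\rho|-|\alpha|+Cs\Delta,\qquad|m'|+|z'|\le(1+2|\alpha|)(|m|+|z|)+C\sqrt d\,s\Delta.$$

W.h.p. $\rho_0=o(1)$ and $|m_0|+|z_0|\le\sqrt M$. The first inequality gives $\rho_t=o(1)$ and $\sum_t|\alpha_t|=o(1)$. The second then gives $|m_t|+|z_t|\le(1+o(1))\sqrt M$. By induction, these bounds hold over the whole period, so $cm_t<M$ throughout. ∎

### D.3 Proof of Proposition 4

We use the usual comparison with a null experiment. Run the learner with the secret token deleted from every sequence and the labels kept. Its observations are then independent of $(u_*,v_*)$.

In this experiment, $m_t$ is distributed as one coordinate of a uniform point on the sphere of radius $\sqrt d$, which is $1$-sub-Gaussian. Since $c^2+\gamma^2=1$, the score $a_*$ of the deleted token is also $1$-sub-Gaussian. In each round, therefore,

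$$\mathbb P(a_*\ge M-2)\le e^{-(M-2)^2/2}=L^{-1+o(1)},\qquad\mathbb P(cm_t\ge M)\le L^{-1}.$$

Given the teacher, couple the real and null experiments round by round. Suppose that $a_*<M-2$, that $\mathcal S$ holds, and that $N\le4\sqrt d$. The last two conditions fail with probability at most $L^{-100}$. By (3) and (10), the noiseless observations differ by at most $Cd^2e^{-\lambda}$. The noisy observations can then be made equal, except with probability $Cd^2e^{-\lambda/2}$.

By a union bound over $L^{1-\delta}$ rounds, w.h.p. the two experiments coincide and $cm_t<M$ in all of those rounds. ∎
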